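# THE PRICE OF OPTIMALITY AWARENESS: A SHARP GRADIENT THRESHOLD FOR LEARNING THROUGH PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Models for constrained optimization are often trained without solver labels, by sending the gradient of the objective back through a feasibility layer. Orthogonal projection can trap such training at non-optimal decisions. A recent correction excludes these traps when the model can interpolate its training set. We ask whether any correction succeeds when the model can merely *represent* the optimal decisions, and show that the answer is governed by the number of gradient calls spent on each instance. Let the losses be strongly convex with condition number $\kappa>1$. Suppose that a projected linear head is optimal on every instance, with raw outputs at root-mean-square distance $\Gamma$ from the feasible set. Training from averaged updates with polynomial resources then needs
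$$\frac{\ln\Gamma}{-\ln(1-\kappa^{-1/2})}\pm O_\kappa(\ln\ln\Gamma)$$
calls per instance. Above this threshold, an explicit backward rule learns at a dimension-free rate with no rank condition. Below it, every such method can be forced to have a constant KKT residual on every instance, whatever its architecture, feasibility layer or backward pass. With a bounded number of calls the cost of training is exponential, although solver labels make it polynomial. Logarithmically many calls remain necessary for box constraints and, under a noisy-parity assumption, for all polynomial-time trainers.

## 1 INTRODUCTION

Learning to optimize replaces repeated solver runs by a model that maps a context to a decision (Amos, 2023). A final layer enforces the constraints, and the model is usually trained on the objective itself (Donti et al., 2021; Nguyen & Donti, 2025; Grontas et al., 2026). The attraction is that no training instance has to be solved. One gradient of its loss is enough to form an update.

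This economy has a known weakness. Orthogonal projection discards gradient components normal to the active face, so training can stop at decisions that violate the KKT conditions (Schneider & Kuhn, 2026). Optimality-Aware (OA) projection (Anonymous, 2026) responds with a radial correction controlled by the KKT residual. Under geometric conditions, the limits of a linear probe trained this way are KKT points on the training set, provided that the feature vectors are linearly independent. That hypothesis allows no more instances than features, and guarantees for general models were left open.

The natural hypothesis to put in its place is that the model can represent the optimal decisions. Does some correction then find them efficiently?

We prove that no correction using a bounded number of gradients per instance does, and we determine how many are needed. The deciding quantity is the *overshoot* $\Gamma$, which measures how far outside the feasible set the optimal head places its raw outputs. For condition number $\kappa>1$, put
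$$\rho:=1-\kappa^{-1/2},\qquad q^\star(\Gamma):=\frac{\ln\Gamma}{\ln(1/\rho)}. \tag{1}$$
Our contributions are the following.

- We show that about $q^\star(\Gamma)$ calls per instance are necessary for training from averaged updates. The bound is unconditional and allows arbitrary decision rules. It separates end-to-end training from solver-supervised training exponentially, for every $\kappa>1$.
- We give a backward rule for orthogonal projection that succeeds with $q^\star(\Gamma)+O(1)$ calls, for every convex feasible set and context distribution. The two bounds differ by $O(\ln\ln\Gamma)$.
- We extend the lower bound, up to constant factors, to boxes and, under the hardness of learning parity with noise (LPN), to all polynomial-time trainers.

Solving one instance to fixed accuracy takes a number of calls independent of $\Gamma$. Learning to that same accuracy can therefore require arbitrarily more calls *per training instance* than solving the instance would.

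## 2 Related work

**Hard constraint enforcement.** Feasibility layers include iterative repair (Donti et al., 2021; Nguyen & Donti, 2025), orthogonal projection (Grontas et al., 2026) and radial maps (Schneider & Kuhn, 2026). Yang et al. (2026) analyze the convergence of training through a polyhedral projection, and Anonymous (2026) strengthens stationarity to KKT consistency under a rank condition. These works study particular algorithms. Our lower bounds cover all layers at once.

**Labels and amortization.** Nguyen et al. (2026) find empirically that inexact solver labels improve self-supervised training. Pan et al. (2026) prove trade-offs between stored solutions and solver iterations at inference time. We count loss evaluations during training. We know of no earlier lower bound on this number when the optimal decisions are exactly representable.

**Hardness of learning.** Parities are the classical obstacle to statistical query algorithms (Kearns, 1998) and to gradient-based training without intermediate supervision (Shalev-Shwartz et al., 2017). Reductions from parity underlie hardness results for agnostic learning of halfspaces (Kalai et al., 2008; Daniely, 2016), and single neurons are hard to learn from corrupted labels (Diakonikolas et al., 2022). We borrow from these reductions, and we use the polynomial approximation of parity of Aspnes et al. (1994). Here nothing is corrupted: each loss determines its exact label, and those labels are easy to learn from.

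**Oracle complexity.** The factor $\rho$ is the optimal contraction rate for a single strongly convex problem. Triple momentum attains it (Van Scoy et al., 2018), also with a proximal term (Upadhyaya et al., 2026), and Drori & Taylor (2022) prove the matching lower bound. Our hard loss adapts their construction. We add a margin so that it resists randomized queries, in the manner of Woodworth & Srebro (2016), and so that its minimizer can be moved without detection.

## 3 Optimality Feedback through a Projection Layer

### 3.1 Problem Statement: representable decisions and overshoot

A *problem* consists of a feasible set $\mathcal C\subseteq\mathbb R^d$, a context distribution $\mathcal D$, a feature map $h$ with values in $\mathbb R^m$, and a loss $\ell(y,z)$. Norms are Euclidean or Frobenius, and $\Pi_{\mathcal C}$ is orthogonal projection.

**Assumption 1** (Regularity). *The set $\mathcal C$ is nonempty, closed, convex and contained in the ball of radius $2$ about the origin. The features satisfy $\|h(z)\|\le1$. Each $\ell(\cdot,z)$ is $1$-strongly convex on $\mathbb R^d$ with $\kappa$-Lipschitz gradient.*

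All problems below satisfy this assumption. Let $y^\star(z)$ minimize $\ell(\cdot,z)$ over $\mathcal C$. For $y\in\mathcal C$, strong convexity gives
$$\operatorname{dist}\big(-\nabla_y\ell(y,z),N_{\mathcal C}(y)\big)\ge\|y-y^\star(z)\|,\qquad \ell(y,z)-\ell(y^\star(z),z)\ge\tfrac12\|y-y^\star(z)\|^2, \tag{2}$$
where $N_{\mathcal C}$ is the normal cone. A lower bound on the decision error thus bounds both the KKT residual and the objective gap.

**Definition 1** (Representability and overshoot). *A problem is $(B,\Gamma)$-representable if some $W^\star\in\mathbb R^{d\times m}$ satisfies*
$$\Pi_{\mathcal C}(W^\star h(z))=y^\star(z)\ \ \mathcal D\text{-a.s.},\qquad \|W^\star\|\le B,\qquad \mathbb E\operatorname{dist}\big(W^\star h(z),\mathcal C\big)^2\le\Gamma^2 .$$

On a training set with linearly independent features, a head can interpolate $y^\star$. The rank condition of Anonymous (2026) therefore falls within the case $\Gamma=0$. Positive overshoot means that the projection takes part in computing the decision.

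### 3.2 Trainers with Limited Optimality Feedback

A trainer knows $\mathcal C,h,\kappa,B,\Gamma$, and all operations on $\mathcal C$ are free. It sees the features of an instance and reaches its loss only through *calls*. A call at a point $y$ with $\|y\|\le R:=18\sqrt\kappa$ returns $\ell(y,z)$ and $\nabla_y\ell(y,z)$. The trainer outputs an arbitrary rule $\pi:\mathbb R^m\to\mathbb R^d$, which makes no calls at test time.

**Definition 2** ($q$-call trainers).

1. *A **statistical trainer** adaptively submits $M$ probes. A probe is a possibly randomized procedure that receives $h(z)$, makes at most $q$ adaptive calls to $\ell(\cdot,z)$, and returns a number in $[-1,1]$. The trainer is told the mean of this number, up to an additive tolerance $\tau$.*
2. *A **sample trainer** draws $M$ independent instances and makes at most $q$ calls to each in total, in any order. It may store and process the answers in any way.*

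The first model describes training from averaged updates, with one probe for each coordinate of a bounded update. It allows repeated passes, and $\mathcal D$ may be uniform on a finite training set. The second includes one-pass SGD with any batch size.

The usual pipelines have $q=1$, because their inner iterations involve only the constraints. OA projection has $q=2$, with one call for the update and one for the KKT residual. Neither model restricts the network or the optimizer.

Our lower bounds also hold if a call reveals the germ of $\ell(\cdot,z)$ at $y$, and hence all derivatives that exist there. They hold for any $R\ge1$, which affects only the dimension.

### 3.3 End-to-End Training with a Look-Ahead Residual

Our backward rule compares the current decision with the result of $q$ solver steps started there.

**Lemma 3** (Look-ahead). *Let $\delta:=\min\{(1-1/\kappa)^q,\sqrt\kappa\,\rho^q\}$. Given $y\in\mathcal C$, one can compute with $q$ calls and $q$ projections a point $\tilde y\in\mathcal C$ such that $\|\tilde y-y^\star(z)\|\le\delta\|y-y^\star(z)\|$.*

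The rate is known (Upadhyaya et al., 2026). Appendix A.1 gives a short proof, since we need the constant and the location of the calls.

**Algorithm 1** End-to-end training with a look-ahead residual

> Set $W_0=0$, $\gamma=(1-\delta)/16$ and $\lambda=4\delta^2/(1-\delta)$.
> **for** $k=0,\dots,K-1$ **do**
> 1. Draw $z\sim\mathcal D$. Set $u=W_kh(z)$ and $y=\Pi_{\mathcal C}(u)$.
> 2. Compute $\tilde y$ from $y$ by Lemma 3.
> 3. Set $G=(y-\tilde y)+\lambda(u-y)$.
> 4. Let $W_{k+1}$ be the projection of $W_k-\gamma\,Gh(z)^{\mathsf T}$ onto $\{\|W\|\le B\}$.
>
> **return** $\pi=\Pi_{\mathcal C}(W_k\,\cdot)$ for a uniformly random $k<K$.

With exact labels, $\delta=0$ and this is the GLM-tron update for the link $\Pi_{\mathcal C}$ (Kakade et al., 2011; Blondel, 2019). The second term of $G$, familiar from the normal map of Robinson (1992), absorbs the error of the look-ahead. The *statistical version* of the algorithm replaces $Gh(z)^{\mathsf T}$ by its mean, obtained from $dm$ probes.

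## 4 Theoretical Analysis

We first bound the error of Algorithm 1. We then show that no trainer does substantially better.

### 4.1 Convergence without a Rank Condition

**Theorem 4** (Convergence guarantee). *On every $(B,\Gamma)$-representable problem, Algorithm 1 satisfies*
$$\mathbb E\|\pi(h(z))-y^\star(z)\|^2\le\frac1{(1-\delta)^2}\Big(\frac{32B^2}{K}+12\,\delta^2\Gamma^2\Big). \tag{3}$$
*If each mean update of the statistical version has error at most $\zeta\le1$, the same bound holds for it with the extra term $\zeta(12B+6)/(1-\delta)$.*

The proof is in Appendix A.2. When $\Gamma=0$, one call suffices, as can also be deduced from the constraint reduction of Cutkosky & Orabona (2018). When $\Gamma>0$, the bound leaves a root-mean-square error of order $\rho^q\Gamma$, however long training runs. Our main result is that this floor cannot be removed.

### 4.2 Obstruction to KKT Consistency

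For integers $q\ge1$ and $n\ge2$, set
$$\varepsilon:=\frac{\rho^q}{640\,\kappa\,q^{3/2}},\qquad D:=\Big\lceil\frac{2^{10}R^2qn}{\varepsilon^4}\Big\rceil,\qquad N:=qD. \tag{4}$$

**Theorem 5** (Lower bound). *Let $\kappa>1$, let $\mathcal D$ be uniform on a nonempty set $X\subseteq\{0,1\}^n\setminus\{0\}$, and let $h(z)=(z,1)/\sqrt{n+1}$. There are a set $\mathcal C\subset\mathbb R^{3N}$, which is a product of $N$ polytopes with $n+1$ vertices each, and a family of losses giving $(B,\Gamma)$-representable problems with*
$$B=\Gamma=50n^3/\varepsilon=32000\,\kappa\,q^{3/2}n^3\rho^{-q}, \tag{5}$$
*such that the following holds. For every $q$-call statistical trainer, there are a problem in the family and answers within tolerance for which*
$$\Pr\Big[\ \|\pi(h(z))-y^\star(z)\|\ge\tfrac34\ \text{ for every } z\in X\ \Big]\ \ge\ 1-\frac{3M}{\tau\sqrt{|X|}}-2^{1-n}. \tag{6}$$
*The same bound holds if each answer is the exact mean plus independent $\mathcal N(0,\tau^2)$ noise.*

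Fix $\kappa$ and $q$, and take $X$ as large as possible. All parameters of the problem are then polynomial in $n$, so Algorithm 1 learns it in polynomial time from exact labels. Yet a $q$-call statistical trainer needs $M/\tau=2^{\Omega(n)}$. By (2), a trainer with a smaller budget can be left with KKT residual at least $3/4$ and objective gap at least $9/32$ wherever its decision is feasible.

The construction, given in Appendices B and C, has three steps.

1. A projected linear head can output a vector of hidden parities of $z$, up to a perturbation of size $\varepsilon$. This requires overshoot of order $n^3/\varepsilon$. The perturbation is what makes exact labels easy to learn from.
2. There is a loss minimized at this output which, outside a small ball, depends on the parities alone. Its minimizer cannot be approached faster than at rate $\rho$, so $q$ calls miss the ball.
3. Every probe is therefore close to a statistic of the parities, and the mean of such a statistic is almost independent of which parities were chosen.

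Shrinking the construction by a factor $c\le1$, with losses $c^2\ell(\cdot/c,z)$ built for radius $R/c$, scales the error and the overshoot alike. The error forced by Theorem 5 is thus at least $\rho^q\Gamma/(43000\,\kappa q^{3/2}n^3)$ for every smaller overshoot as well. Here $n$ need only be logarithmic in $M/\tau$, so the floor in (3) has the optimal base $\rho$.

**Corollary 6** (Sharp threshold). *Fix $\kappa>1$, $\varepsilon_0>0$ and $A\ge1$, and let $\Gamma$ be sufficiently large.*

1. *There is a constant $c=c(\kappa,\varepsilon_0)$ such that, for $q\ge q^\star(\Gamma)+c$, a $q$-call statistical trainer with $M$ and $1/\tau$ polynomial in $d,m,B$ has mean squared error at most $\varepsilon_0$ on every $(B,\Gamma)$-representable problem.*
2. *For $1\le q\le q^\star(\Gamma)-5\ln\ln\Gamma/\ln(1/\rho)$, every $q$-call statistical trainer with $M,1/\tau\le(dmB)^A$ has mean squared error above $1/2$ on some $(B,\Gamma)$-representable problem with $B=\Gamma$, for some valid answers.*

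### 4.3 Boxes and Unrestricted Trainers

The obstruction persists when projection is coordinatewise clipping.

**Theorem 7** (Boxes). *Let $J=\ln(64/\varepsilon^2)$, let $n\ge16J$ be even, and put $k=\lceil\sqrt{nJ}\rceil$. Let $\mathcal D$ be uniform on the set $X$ of vectors in $\{0,1\}^n$ with $n/2$ ones. Then (6) holds for a family of $(B,\Gamma)$-representable problems with a common box $\mathcal C\subset\mathbb R^N$, a common injective feature map, and $m,B,\Gamma\le(4en/k)^{2k}$.*

*Consequently, for fixed $\kappa>1$, statistical trainers with $M,1/\tau\le\operatorname{poly}(\Lambda)$ cannot reach mean squared error $1/2$ on all representable box problems with $d,m,B\le\Lambda$ using $o(\ln\Lambda)$ calls. They can do so with $O(\ln\Lambda)$ calls.*

SGD with small batches can be more powerful than statistical queries (Abbe et al., 2021), so we treat sample trainers separately. The problem $\mathrm{LPN}(n,\eta)$ asks to distinguish uniform pairs from pairs $(x,\langle s,x\rangle+e\bmod2)$. Here $s\in\{0,1\}^n$ is a uniform secret, each $x$ is uniform, and each $e$ is an independent Bernoulli$(\eta)$ bit. In the next theorem, calls are answered to polynomially many bits of accuracy.

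**Theorem 8** (Sample trainers). *Let $0<\eta\le\varepsilon^2/32$. There is a family of $(B,\Gamma)$-representable problems, with $\mathcal C,m,B,\Gamma$ as in Theorem 5, such that the following holds. Suppose that a $q$-call sample trainer achieves $\Pr[\|\pi(h(z))-y^\star(z)\|<3/4]\ge p$ on each of them, for a fresh $z$. Then $\mathrm{LPN}(n,\eta)$ can be solved with advantage at least*
$$\big(p-(M+1)2^{1-n}\big)/N,$$
*in time polynomial in $N$, $M$ and the time needed to run the trainer and evaluate $\pi$.*

If LPN is hard at every constant noise rate, no polynomial-time trainer with a bounded number of calls succeeds, for any $\kappa>1$. This includes OA projection on fresh mini-batches.

Hardness at noise rate $n^{-1/2}$ (Alekhnovich, 2003) gives more. For fixed $\kappa$, large $n$ and $q\le\ln n/(5\ln(1/\rho))$, we have $\varepsilon^2/32\ge n^{-1/2}$, and the overshoot (5) is at most $n^4$. Every polynomial-time sample trainer then needs more than $q^\star(n^4)/20$ calls at overshoot $n^4$.

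## 5 Conclusion

We determined how much optimality feedback is needed to learn representable decisions through a projection layer. One gradient per instance suffices without overshoot. In general, each training instance must in effect be solved to accuracy about $1/\Gamma$, and no redesign of the layer or its backward pass avoids this.

The lower bounds are worst-case statements about black-box access to the loss. They do not exclude convergence after exponentially many steps, or methods that inspect a formula for the objective. The hard losses are not quadratic, and the threshold for quadratic programs remains open.

## AI USE STATEMENT

The results and text of this paper were produced by an AI system. The proofs have not been machine-checked, and no experiments were run.

## A Proofs of the Convergence Results

### A.1 The look-ahead solver

*Proof of Lemma 3.* Write $f=\ell(\cdot,z)$. A projected gradient step with step size $1/\kappa$ contracts the distance to $y^\star$ by the factor $1-1/\kappa$. This gives the first term in $\delta$.

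For the second, put $s=\kappa^{-1/2}$ and $x_1=y_0=y$. With $g_k=\nabla f(x_k)$, iterate
$$u_k=\rho y_{k-1}+s(x_k-g_k),\qquad y_k=\Pi_{\mathcal C}(u_k),\qquad \nu_k=(u_k-y_k)/s\in N_{\mathcal C}(y_k),$$
$$x_{k+1}=\frac{\rho\big(x_k-s^2(g_k+\nu_k)\big)+2sy_k}{1+s},$$
and return $\tilde y=y_q$.

Let $g^\star=\nabla f(y^\star)$, $\bar x_k=x_k-y^\star$, $\bar y_k=y_k-y^\star$ and $\bar\nu_k=\nu_k+g^\star$. The function
$$\phi(x)=f(x)-f(y^\star)-\langle g^\star,x-y^\star\rangle-\tfrac12\|x-y^\star\|^2$$
is convex and $(\kappa-1)$-smooth. Set
$$p_k=\nabla\phi(x_k),\qquad w_k=(1-s^2)\bar x_k-s^2p_k,\qquad \chi_k=(1-s^2)\phi(x_k)-\tfrac{s^2}2\|p_k\|^2 .$$
In these variables the iteration reads
$$\bar y_k+s\bar\nu_k=\rho\bar y_{k-1}-sp_k, \tag{7}$$
$$w_{k+1}-\rho^2w_k=2\rho s\,\bar y_k-\rho^2s^2\bar\nu_k-s^2p_{k+1}. \tag{8}$$

Smooth convexity gives $\phi(x_i)\ge\phi(x_j)+\langle p_j,x_i-x_j\rangle+\|p_i-p_j\|^2/(2(\kappa-1))$. Since $\kappa-1=(1-s^2)/s^2$, this is equivalent to
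$$\chi_i\ge\chi_j+\langle p_j,w_i-w_j\rangle .$$
It also applies to the point $y^\star$, where $\chi,p,w$ vanish. Hence $0\le\chi_k\le\langle p_k,w_k\rangle$. Combining two instances with weights $\rho^2$ and $1-\rho^2$ gives
$$\chi_{k+1}-\rho^2\chi_k\le\langle p_{k+1},w_{k+1}-\rho^2w_k\rangle .$$

Let $E_k=\langle\bar\nu_k,\bar y_k\rangle$, which is nonnegative by monotonicity of the normal cone. Insert (8) into the last inequality, and add the squared norm of (7) at index $k+1$:
$$\|\bar y_{k+1}\|^2+2sE_{k+1}+s^2\|\bar\nu_{k+1}\|^2+\chi_{k+1}\le\rho^2\big(\|\bar y_k\|^2+\chi_k-s^2\langle p_{k+1},\bar\nu_k\rangle\big). \tag{9}$$
Because $\nu_k\in N_{\mathcal C}(y_k)$ for every $k$ and $\langle g^\star,\bar y_k\rangle\ge0$, we have
$$\langle\bar\nu_k,y_{k+1}-y_k\rangle\le\langle g^\star,\bar y_{k+1}\rangle\le E_{k+1}.$$
Using (7) again,
$$\begin{aligned}-s^2\langle p_{k+1},\bar\nu_k\rangle&=s\langle\bar\nu_k,y_{k+1}-y_k\rangle+s^2E_k+s^2\langle\bar\nu_k,\bar\nu_{k+1}\rangle\\&\le sE_{k+1}+sE_k+\tfrac{s^2}2\big(\|\bar\nu_k\|^2+\|\bar\nu_{k+1}\|^2\big).\end{aligned}$$
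Thus (9) implies $V_{k+1}\le\rho^2V_k$ for $V_k:=\|\bar y_k\|^2+\chi_k+sE_k+\tfrac{s^2}2\|\bar\nu_k\|^2$. Initially,
$$V_1\le\|\rho\bar y_0-sp_1\|^2+\langle p_1,w_1\rangle=\rho^2\big(\|\bar y_0\|^2+\langle p_1,\bar y_0\rangle\big)\le\rho^2\kappa\|\bar y_0\|^2 .$$
Therefore $\|\bar y_k\|\le\sqrt\kappa\rho^k\|\bar y_0\|$.

It remains to locate the calls. By (7),
$$\bar x_{k+1}=\rho^2\bar x_k+\tfrac{s}{1+s}\big(2\bar y_k-\rho(\rho\bar y_{k-1}-\bar y_k)\big),$$
so $\|\bar x_{k+1}\|\le\rho^2\|\bar x_k\|+4\|\bar y_0\|$. By induction $\|\bar x_k\|\le4\sqrt\kappa\|\bar y_0\|\le16\sqrt\kappa$, and hence $\|x_k\|\le R$. □

### A.2 Convergence proof

*Proof of Theorem 4.* Fix $W$ and $z$, and let $u^\star=W^\star h(z)$. Write
$$e=y-y^\star,\qquad \xi=\tilde y-y^\star,\qquad \nu=u-y,\qquad \nu^\star=u^\star-y^\star .$$
Then $G=e-\xi+\lambda\nu$, $u-u^\star=e+\nu-\nu^\star$ and $\|\xi\|\le\delta\|e\|$. Since $\nu$ and $\nu^\star$ are normal to $\mathcal C$ at $y$ and $y^\star$, we have $\langle e,\nu\rangle\ge0\ge\langle e,\nu^\star\rangle$. It follows that
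$$\begin{aligned}\langle G,u-u^\star\rangle&\ge(1-\delta)\|e\|^2-\delta\|e\|\big(\|\nu\|+\|\nu^\star\|\big)+\tfrac\lambda2\big(\|\nu\|^2-\|\nu^\star\|^2\big)\\&\ge\tfrac{1-\delta}2\|e\|^2+\tfrac\lambda4\|\nu\|^2-\tfrac{3\lambda}4\|\nu^\star\|^2 .\end{aligned}$$
The second line uses $\delta ab\le\frac{1-\delta}4a^2+\frac\lambda4b^2$ twice.

Also $\|G\|^2\le8\|e\|^2+2\lambda^2\|\nu\|^2$, while $8\gamma=(1-\delta)/2$ and $2\gamma\lambda\le1/2$. Hence
$$\|W-\gamma Gh^{\mathsf T}-W^\star\|^2\le\|W-W^\star\|^2-\tfrac{\gamma(1-\delta)}2\|e\|^2+\tfrac{3\gamma\lambda}2\|\nu^\star\|^2. \tag{10}$$
Projection onto $\{\|W\|\le B\}$ does not increase the left side. Take expectations, use $\mathbb E\|\nu^\star\|^2\le\Gamma^2$, and sum over $k$ to obtain (3).

For the statistical version, Jensen's inequality transfers the expectation of (10) to the exact mean update. We have $\|G\|\le G_{\max}:=4+\lambda(B+2)$ and $\gamma G_{\max}\le B+1$. An error of norm $\zeta\le1$ therefore adds at most $2\gamma\zeta(3B+1)+\gamma^2\zeta^2\le\gamma\zeta(6B+3)$ to each step, which gives the extra term. Probing the entries of $Gh^{\mathsf T}/G_{\max}$ achieves $\zeta=\tau G_{\max}\sqrt{dm}$. □

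## B Construction of the Hard Problems

### B.1 A loss that conceals its minimizer

Set
$$\alpha=\frac{\rho}{4q},\qquad t=\frac{\sqrt\kappa}{(1+\alpha)^{3/2}},\qquad \beta=1-\frac1t,\qquad L=(1+\alpha)t^2-1 .$$
Since $(1+\alpha)^{3/2}\le1+2\alpha$, we have $\beta\ge\rho(1-\frac1{2q})>0$. In particular, $t>1$ and $0<L<\kappa$.

Let $a_j=a_1\beta^{j-1}>0$ for $1\le j\le q$, normalized so that $\sum_ja_j^2=1$. Then $a_q\ge\rho^{q-1}/(2\sqrt q)$ and $\beta\ge\varepsilon$. By (4),
$$\alpha a_q\ge80\kappa\varepsilon,\qquad \varepsilon^2\le\alpha\beta a_q/L,\qquad \varepsilon^2\le\varepsilon\le a_q/4. \tag{11}$$

Work in $\mathbb R^d$ with $d\ge N$. Single out $N$ *sign coordinates* and split them into $q$ blocks of length $D$. For $b\in\{\pm1\}^N$, let $v_j$ equal $b/\sqrt D$ on block $j$ and zero elsewhere. These vectors are orthonormal. Define
$$\hat y(b)=\sum_{j=1}^qa_jv_j,\qquad \mathcal K_b=\{y:\|y-\hat y(b)\|\le a_q/2\}.$$
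The $i$th sign coordinate of $\hat y(b)$ is $\sigma_ib_i$, where $\sigma_i=a_j/\sqrt D$ for $i$ in block $j$. Note that $\sum_i\sigma_i^2=1$ and $\sigma_i^2\le1/D$.

**Lemma 9** (A chain with a margin). *There are functions $f_b$ on $\mathbb R^d$ that are $(1+\alpha)$-strongly convex, are $\kappa/(1+\alpha)$-smooth, and are minimized at $\hat y(b)$, with the following property. If $b$ is uniform, any procedure making $q$ adaptive calls to $f_b$ makes a call in $\mathcal K_b$ with probability at most $2^{-n}$.*

*Proof.* Define
$$p_j=-\sum_{i<j}a_iv_i-t\,a_jv_j\ \ (j\le q),\qquad p_{q+1}=-\hat y(b),\qquad c_j=\frac{(1+\alpha)t(t-1)}L\sum_{i<j}a_i^2\ \ (j\le q+1).$$
For $w$ in the probability simplex of $\mathbb R^{q+1}$, write $p(w)=\sum_jw_jp_j$, and let
$$g_b(y)=\max_w\Big\{\langle p(w),y\rangle-\frac{\|p(w)\|^2}{2L}-\langle c,w\rangle\Big\},\qquad f_b=(1+\alpha)\big(\tfrac12\|\cdot\|^2+g_b\big). \tag{12}$$
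The function $g_b$ is the conjugate of a $1/L$-strongly convex function. It is thus convex and $L$-smooth, with gradient $p(w)$ at any maximizer $w$. Since $(1+\alpha)(1+L)=\kappa/(1+\alpha)$, the regularity claims follow.

*The minimizer.* Let $A_j=\sum_{i\ge j}a_i^2$, so that $A_j\le a_j^2/(1-\beta^2)=t^2a_j^2/(2t-1)$. At $y=\hat y=\hat y(b)$, the derivative of the objective in (12) at the vertex $q+1$ toward the vertex $j$ is
$$\frac{1+L}L\langle p_j-p_{q+1},\hat y\rangle+c_{q+1}-c_j=\frac{(1+\alpha)t}L\big((2t-1)A_j-t^2a_j^2\big)\le0 .$$
The objective is concave in $w$, so the vertex $q+1$ is a maximizer. Hence $\nabla g_b(\hat y)=-\hat y$ and $\nabla f_b(\hat y)=0$.

*One block per call.* For $r\le q$, consider the open set
$$O_r=\{y:|\langle v_i,y\rangle|<\varepsilon^2\text{ for all }i\ge r\}.$$
We claim that on $O_r$ the maximum in (12) is attained at some $w$ supported on $\{1,\dots,r\}$.

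Given $w$, move the mass $\mu=\sum_{j>r}w_j$ to the index $r$. The coefficient of $-v_i$ in $p(w)$ is $a_i(tw_i+\sum_{j>i}w_j)$. It is unchanged for $i<r$. For $i=r$ it grows by $(t-1)a_r\mu$, to at most $ta_r$. For $i>r$ it drops from at most $ta_i\mu$ to zero. Therefore:

- $\|p(w)\|^2/(2L)$ grows by at most $t(t-1)a_r^2\mu/L$;
- $\langle c,w\rangle$ falls by at least $(1+\alpha)t(t-1)a_r^2\mu/L$;
- $\langle p(w),y\rangle$ changes by at most $\varepsilon^2t\mu\sum_{i\ge r}a_i\le\varepsilon^2t^2a_r\mu$.

The objective gains at least $\mu t^2a_r(\alpha\beta a_r/L-\varepsilon^2)$, which is nonnegative by (11). This proves the claim. Let $f^{(r)}$ be defined by (12) with $w$ supported on $\{1,\dots,r\}$. It depends only on $v_1,\dots,v_r$, and it equals $f_b$ on $O_r$.

*The calls miss $\mathcal K_b$.* Fix the coins of the procedure. Consider an ideal run in which call $r$ is answered from $f^{(r)}$. Its $r$th query point $y_r$ depends only on $v_1,\dots,v_{r-1}$. For $i\ge r$, Hoeffding's inequality gives
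$$\Pr\big[|\langle v_i,y_r\rangle|\ge\varepsilon^2\big]\le2\exp\big(-D\varepsilon^4/(2R^2)\big)\le2e^{-512qn}.$$
So $y_r\in O_r$ for all $r$, except with probability $2q^2e^{-512qn}\le2^{-n}$. In that case the real run equals the ideal run, by induction on $r$. Every query then satisfies $\|y_r-\hat y\|\ge a_q-|\langle v_q,y_r\rangle|>3a_q/4$. □

**Lemma 10** (Moving the minimizer). *If $\|y^\circ-\hat y(b)\|\le\varepsilon$, there is a $1$-strongly convex, $\kappa$-smooth function $f_{b,y^\circ}$ that is minimized at $y^\circ$ and equals $f_b$ outside $\mathcal K_b$.*

*Proof.* Let $g=\nabla f_b(y^\circ)$, so $\|g\|\le\kappa\varepsilon$. With $r_0=a_q/4$, $x=y-y^\circ$ and $\omega=(1-\|x\|^2/r_0^2)_+$, define $\psi(y)=\langle g,x\rangle\,\omega^2$.

The function $\psi$ is $C^1$, is supported in $\mathcal K_b$ by (11), and has $\nabla\psi(y^\circ)=g$. For $\|x\|<r_0$,
$$\nabla^2\psi=-\frac{4\omega}{r_0^2}\big(gx^{\mathsf T}+xg^{\mathsf T}+\langle g,x\rangle I\big)+\frac{8\langle g,x\rangle}{r_0^4}xx^{\mathsf T}.$$
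This has operator norm at most $20\|g\|/r_0\le80\kappa\varepsilon/a_q\le\alpha$, so $\nabla\psi$ is $\alpha$-Lipschitz.

Hence $f_{b,y^\circ}:=f_b-\psi$ is $1$-strongly convex and stationary at $y^\circ$. Its smoothness constant is at most $\kappa/(1+\alpha)+\alpha\le\kappa$, because $t>1$ implies $\kappa>1+\alpha$. □

We will use two more consequences of Hoeffding's inequality.

**Lemma 11** (Concentration).

1. *If $I_1,\dots,I_N$ are independent indicators with means at most $\varepsilon^2/32$, then $\Pr[\sum_i\sigma_i^2I_i>\varepsilon^2/16]\le4^{-n}$.*
2. *For fixed $y\in\mathbb R^d$ and uniform $b$, $\Pr[\|y-\hat y(b)\|<\sqrt3/2]\le4^{-n}$.*

*Proof.* Since $\sum_i\sigma_i^4\le1/D$, the first probability is at most $\exp(-D\varepsilon^4/512)\le4^{-n}$. For the second, $\langle y,\hat y(b)\rangle\le\|y\|/2$ except with probability $e^{-D/8}\le4^{-n}$. When this holds, $\|y-\hat y(b)\|^2\ge\|y\|^2-\|y\|+1\ge3/4$. □

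### B.2 Parities through a projection

For $S\in\{0,1\}^{N\times n}$ with rows $S_i$, let $b_S(z)_i=(-1)^{\langle S_i,z\rangle}$. Inner products are taken over the integers.

**Lemma 12** (Products of polytopes). *Let $h(z)=(z,1)/\sqrt{n+1}$. There is a set $\mathcal C$ as in Theorem 5 such that every $S$ has a head $W_S$ with $\|W_S\|\le48n^3/\varepsilon$ and*
$$\|\Pi_{\mathcal C}(W_Sh(z))-\hat y(b_S(z))\|\le\varepsilon/2 \tag{13}$$
*for all $z\in\{0,1\}^n$.*

*Proof.* Let $\theta=\varepsilon/(4n^2)$. For $k=0,\dots,n$, put
$$P_k=\big((-1)^k,\ \theta k,\ \theta k^2\big),\qquad U_k=\frac3\theta\,(0,\ 2k,\ -1),$$
and let $P=\operatorname{conv}\{P_0,\dots,P_n\}$. The last two coordinates of $P_k$ have joint norm at most $\varepsilon/2$. For $l\ne k$,
$$\langle U_k-P_k,P_l-P_k\rangle=-3(l-k)^2+\|P_k\|^2-\langle P_k,P_l\rangle\le-3+2(1+\varepsilon^2/4)<0 .$$
Thus $P_k$ is a vertex and $\Pi_P(U_k)=P_k$.

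Let $\mathcal C=\prod_{i=1}^N\sigma_iP$, with the first coordinate of each factor as its sign coordinate. It lies in the ball of radius $2$. Let the $i$th block of $W_Sh(z)$ be $\sigma_iU_{\langle S_i,z\rangle}$, which is affine in $z$. Its projection is $\sigma_iP_{\langle S_i,z\rangle}$, and (13) follows from $\sum_i\sigma_i^2=1$. Finally,
$$\|W_S\|\le(3/\theta)\sqrt{(n+1)(4n+1)}\le48n^3/\varepsilon.\qquad\square$$

**Lemma 13** (Boxes). *Take $n,k,X$ as in Theorem 7 and $\mathcal C=\prod_i[-\sigma_i,\sigma_i]$. There are an injective feature map and heads $W_S$, with $m,\|W_S\|\le(4en/k)^{2k}$, such that with probability at least $1-2^{-n}$ over uniform $S$, (13) holds for all $z\in X$.*

*Proof.* The hypotheses give $k\le n/2$. Let $l=\lceil n/4-k/2\rceil\ge0$ and
$$Q(x)=(-1)^l\sum_{j=0}^k(-2)^j\binom{x-l}{j}.$$
By the binomial theorem, $Q(x)=(-1)^x$ for $x=l,\dots,l+k$. This range contains every integer within $k/2$ of $n/4$. For $x\in\{0,\dots,n\}$ we have $|\binom{x-l}j|\le\binom{2n}j$, so $|Q(x)|\le(4en/k)^k$.

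Let $h(z)$ list the $m\le(en/k)^k$ Walsh characters of degree at most $k$, divided by $\sqrt m$. The function $z\mapsto Q(\langle S_i,z\rangle)$ has degree at most $k$, so some head satisfies $(W_Sh(z))_i=\sigma_iQ(\langle S_i,z\rangle)$. Parseval's identity gives $\|W_S\|\le\sqrt m\,(4en/k)^k$.

For fixed $z\in X$, the numbers $\langle S_i,z\rangle$ are independent with law $\mathrm{Bin}(n/2,1/2)$. Let $I_i$ indicate that $|\langle S_i,z\rangle-n/4|>k/2$. Then $\mathbb EI_i\le2e^{-k^2/n}\le\varepsilon^2/32$. The square of the left side of (13) is at most $4\sum_i\sigma_i^2I_i$. Lemma 11(1) and a union bound over $X$ finish the proof. □

## C Proofs of the Lower Bounds

### C.1 Statistical trainers

*Proof of Theorem 5 and of the first part of Theorem 7.* Use Lemma 12 or Lemma 13, respectively. Call $S$ *good* if (13) holds on all of $X$. For good $S$, set
$$y_S(z)=\Pi_{\mathcal C}(W_Sh(z)),\qquad \ell_S(\cdot,z)=f_{b_S(z),\,y_S(z)} .$$
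The minimizer $y_S(z)$ is feasible, so it equals $y^\star(z)$ and the problem is representable. The overshoot is at most $\|W_S\|+2$. For the box, which contains the origin, it is at most $\|W_S\|$.

*One probe.* Given a probe $\varphi$, run it on the features $h(z)$ and the function $f_b$. Let $\varphi_0(z,b)$ be its expected output, and let $H(z,b)$ be the probability that it makes a call in $\mathcal K_b$. Define its *null answer* by
$$\bar\varphi=\mathbb E_{z,b}\,\varphi_0(z,b),$$
with $b$ uniform and independent of $z$. This number does not depend on $S$.

The runs on $\ell_S(\cdot,z)$ and on $f_{b_S(z)}$ agree unless a call lands in $\mathcal K_{b_S(z)}$. For good $S$, the true mean of the probe therefore differs from $\bar\varphi$ by at most
$$\Delta_\varphi(S):=\big|\mathbb E_z\varphi_0(z,b_S(z))-\bar\varphi\big|+2\,\mathbb E_zH(z,b_S(z)).$$

Now let $S$ be uniform over all matrices. Distinct nonzero vectors are linearly independent over $\mathbb F_2$, so the vectors $b_S(z)$, $z\in X$, are uniform and pairwise independent. The average $\mathbb E_z\varphi_0(z,b_S(z))$ thus has mean $\bar\varphi$ and variance at most $1/|X|$. Together with Lemma 9, this gives
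$$\mathbb E_S\Delta_\varphi(S)\le|X|^{-1/2}+2^{1-n}\le3|X|^{-1/2}. \tag{14}$$

*The whole run.* Fix the trainer's coins and give it null answers. The resulting probes $\varphi_1,\dots,\varphi_M$ and rule $\pi$ are independent of $S$. Three events can spoil the argument:

- Some $\Delta_{\varphi_j}(S)$ exceeds $\tau$. By (14) and Markov's inequality, this has probability at most $3M/(\tau\sqrt{|X|})$.
- The matrix $S$ is not good. This has probability at most $2^{-n}$.
- Some $z\in X$ has $\|\pi(h(z))-\hat y(b_S(z))\|<\sqrt3/2$. By Lemma 11(2), this has probability at most $2^{-n}$.

Outside these events, all null answers are valid, and $\|\pi(h(z))-y_S(z)\|\ge\sqrt3/2-\varepsilon\ge3/4$ on $X$. Let the answering rule return the null answer when it is valid and the true mean otherwise. Averaging over the coins, we find a good $S$ for which (6) holds.

*Gaussian noise.* Add the noise to the null answers. The null run is still independent of $S$. In each round, the total variation distance between the real and null answers is at most $\Delta_{\varphi_j}(S)/\tau$. Couple the two runs round by round. By (14), the probability that $S$ is good and the runs separate is at most $3M/(\tau\sqrt{|X|})$. This replaces the first event above. □

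### C.2 The thresholds

*Proof of Corollary 6.* For the first part, $q\ge q^\star(\Gamma)+c$ gives $\delta\Gamma\le\sqrt\kappa\rho^c$. Choose $c$ large and apply Theorem 4.

For the second, apply Theorem 5 with $n=\lceil26A\log_2\Gamma\rceil$ and $X=\{0,1\}^n\setminus\{0\}$. We have $q=O(\ln\Gamma)$ and $\rho^{-q}\le\Gamma/\ln^5\Gamma$. The quantity (5) is therefore $O(\Gamma/\sqrt{\ln\Gamma})$, and the problems are $(\Gamma,\Gamma)$-representable for large $\Gamma$.

Moreover $m\le\Gamma$ and $d=O(q^2n/\varepsilon^4)\le\Gamma^4$, since $1/\varepsilon\le\Gamma/n^3$. Thus $M/\tau\le\Gamma^{12A}=o(\sqrt{|X|})$. By (6), the mean squared error is at least $9/16-o(1)$. □

*Proof of the second part of Theorem 7.* Suppose that $M,1/\tau\le\Lambda^A$ and $q=o(\ln\Lambda)$. Take $n=2\lceil3A\log_2\Lambda\rceil$. Then $J=O(q)=o(n)$ and $k=o(n)$, so $d,m,B\le2^{o(n)}\le\Lambda$ for large $\Lambda$. Since $|X|\ge2^n/(n+1)$, the right side of (6) tends to one.

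Conversely, a head of norm at most $B$ has overshoot at most $B+2$. By Theorem 4, $O(\ln\Lambda)$ calls suffice. □

### C.3 Sample trainers

*Proof of Theorem 8.* Take $\mathcal C$ and $W_S$ from Lemma 12. A context is a pair $z=(x,e)$. Here $x$ is uniform in $\{0,1\}^n$, and $e\in\{0,1\}^N$ is a vector of independent Bernoulli$(\eta)$ bits conditioned on $\sum_i\sigma_i^2e_i\le\varepsilon^2/16$. By Lemma 11(1), the conditioning changes the law by at most $4^{-n}$ in total variation. The features are $h(z)=(x,1)/\sqrt{n+1}$.

Put $b_i=(-1)^{\langle S_i,x\rangle+e_i}$ and $y_S(z)=\Pi_{\mathcal C}(W_Sh(z))$. By (13) and the condition on $e$,
$$\|y_S(z)-\hat y(b)\|\le\varepsilon/2+\varepsilon/2=\varepsilon .$$
The losses $\ell_S(\cdot,z)=f_{b,y_S(z)}$ thus define a $(B,\Gamma)$-representable problem for every $S$.

We now distinguish $M+1$ pairs $(x,b)$ of this form, with uniform $S$ and unconditioned noise, from uniform pairs. Run the trainer on the first $M$ pairs, answering its calls from $f_b$. Accept if some call lands in the ball $\mathcal K_b$ of its instance, or if the last pair satisfies $\|\pi(h)-\hat y(b)\|<0.8$.

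This test does not use $S$. By (12), each answer requires solving a convex quadratic program in $q+1$ variables. Both acceptance conditions have slack in the estimates below, so polynomial precision suffices.

*Uniform pairs.* Condition on everything except one vector $b$. The simulation then makes at most $q$ calls to $f_b$, so Lemma 9 applies. With Lemma 11(2), the acceptance probability is at most $M2^{-n}+4^{-n}$.

*Noisy parities.* Except with probability $(M+1)4^{-n}$, we may couple the pairs with instances of the problem indexed by $S$. The simulation then equals a real run until a call lands in some $\mathcal K_b$, in which case we accept. If no call does and the real run has error below $3/4$, we also accept, because $3/4+\varepsilon<0.8$. The acceptance probability is therefore at least $p-(M+1)4^{-n}$.

The advantage is at least $p-(M+1)2^{1-n}$. To pass to a single secret, choose a uniform coordinate $i\le N$ and place the LPN challenge there. Generate the earlier coordinates from fresh secrets and noise, and make the later ones uniform. The advantages of these $N$ hybrids telescope, so the advantage is divided by $N$. □
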